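# One-Bit Sensor Attack Detection with a Single Encrypted State Observer

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jang, Lee and Kim (2025) detect attacks on $k$ of $p$ sensors without decryption by running $n\binom pk$ encrypted observers, which disclose a residue signal of a plant of order $n$. This paper shows that their residue can coincide with the state estimate, and gives a scheme that runs one encrypted observer and discloses one bit per step. We assume $k$-redundant observability, bounded signals and disturbances, a server that follows the protocol, and single-use pads prepared offline by a trusted generator. The bit is never raised without an attack. After $2n$ silent steps the encrypted estimate is accurate, except with probability at most $2kn/q$ for the modulus $q$, even if the attacked sensors are taken over completely. The view of a server holding no pads can be simulated exactly from standard Learning With Errors ciphertexts and the disclosed bits. Packets have length polynomial in the dimensions and the word length. A variant also hides the plant and observer parameters.

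## 1. Introduction

A networked control system that outsources its computation needs protection against both eavesdropping and false data. Encrypted control addresses the first threat by letting the server compute on homomorphically encrypted signals (Kogiso and Fujita, 2015; Schlüter et al., 2023). It makes the second harder to handle, since the server cannot inspect what it receives.

Martynova and Zhang (2019) and Alexandru et al. (2022) evaluate anomaly detectors privately with the help of a further party. Runtime monitors likewise use two or more computing parties (Koll et al., 2025; Karimi et al., 2026). Alisic et al. (2025) test unmodified Learning With Errors (LWE) ciphertexts statistically, and trade detection power against encryption strength. Schlor and Allgöwer (2026) address the complementary task of verifying the server.

Closest to this paper, Jang et al. (2024) modify LWE encryption so that a residue signal appears in the clear. Jang et al. (2025, Theorem 8) extend this to $k$-sparse sensor attacks: the server reads a residue of dimension $n\binom pk$, and a small residue certifies the encrypted estimate. Their scheme needs one encrypted observer per residue entry. They leave open how to lower this cost, how to disclose only a binary alarm, and how to hide the parameters.

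In this paper, we answer these three questions in a model where a trusted generator supplies data-independent pads. Under their sparsity and observability assumptions, and with bounded signals, Theorem 10 compares with their result as follows. Here $N$ is the LWE dimension, $m$ the number of inputs, and $b$ the word length of a reading.

| | Jang et al. (2025) | Theorem 10 |
|---|---|---|
| Encrypted observers | $n\binom pk$ | $1$ |
| Disclosed per step | $n\binom pk$ elements of $\mathbb Z_q$ | one bit, constant when attack-free |
| Packet length per channel | $n\binom pk(N+2)$ | $N+O(k^2n^2(m+p)b)$ |
| Attack on a sensor | additive | arbitrary packets, pads known |
| Disturbances | none | bounded |
| Estimate certified by | the current residue | at most $2n$ recent bits |

The difference in disclosure is substantial. We exhibit a plant whose disclosed residue *is* the state estimate, and another for which every residue that is additive in the quantized measurements leaks information about the state. Our scheme uses a residue of dimension $k+1$ that is linear in the binary digits of the readings, and encodes it so that only the outcome of the threshold test survives.

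Several ingredients are established. The communication pattern is that of private simultaneous messages (Feige et al., 1994), recently used for hypothesis testing by Kurri et al. (2026). General randomized encodings (Ishai and Kushilevitz, 2002; Applebaum et al., 2011) already hide everything but the outcome of a threshold test, and our explicit encoding is in the spirit of partial garbling (Ishai and Wee, 2014). The packet check follows Rabin and Ben-Or (1989), digit-wise filtering follows distributed arithmetic (Peled and Liu, 1974), and detection from an observer's innovation is classical (Pasqualetti et al., 2013). The contributions here are the leakage bound, the $(k+1)$-dimensional residue, and an encrypted observer that combines one-bit disclosure with integrity under sensor takeover and limited leakage when pads are exposed.

*Notation:* We write $[p]=\{1,\dots,p\}$, $\|\cdot\|$ for the infinity norm and its induced norm, $\lceil\cdot\rfloor$ for entrywise rounding, and $\mathbf 1_{\{\cdot\}}$ for an indicator. Semicolons stack blocks vertically. The $i$-th column of a matrix $G$ is $G^{(i)}$. Readings and their digits are zero at negative times.

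## 2. Preliminaries and Problem Setting

### 2.1 LWE Based Encryption

Let $q$ be an odd prime, and regard $\mathbb Z_q=\mathbb Z\cap[-q/2,q/2)$ as a field. With a secret key $\mathsf{sk}\in\mathbb Z_q^N$, the scheme of Regev (2009) is

$$\mathsf{Enc}(\mathsf m)=[\,\mathsf m+\Omega\,\mathsf{sk}+\mathsf e,\ \ \Omega\,]\bmod q,\qquad \mathsf{Dec}(\mathbf c)=\mathbf c\,[1;-\mathsf{sk}]\bmod q,$$

where $\Omega$ is a uniform matrix and $\mathsf e$ is a random error with $\|\mathsf e\|\le\Delta$. We call these *standard ciphertexts*. For integer matrices $G_j$,

$$\mathsf{Dec}\Big(\sum_jG_j\,\mathsf{Enc}(\mathsf m_j)\Big)=\sum_jG_j(\mathsf m_j+\mathsf e_j)\bmod q. \tag{1}$$

Since $\mathsf{Enc}(\mathsf m)=\mathsf{Enc}(0)+[\mathsf m,\mathbf 0]$, a party that is handed an encryption of zero can encrypt without the key.

### 2.2 Problem Setting

The plant is

$$x(t+1)=Ax(t)+Bu(t)+w(t),\qquad y(t)=Cx(t)+\eta(t)+a(t), \tag{2}$$

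with $x\in\mathbb R^n$, $u\in\mathbb R^m$ ($m\ge1$), $y\in\mathbb R^p$, disturbances $w,\eta$, and an attack $a$ of arbitrary size. Each entry of $v(t)=[u(t);y(t)]$ is read by its own *channel* $i\in[m+p]$.

A trusted *generator* knows the model and $\mathsf{sk}$, but sees no signal. It gives each channel one *pad* per step, and gives the server one *check key* per packet. At each step, a channel sends one packet computed from its current reading and its pad. Channels do not communicate with one another, so none of them can run the detector alone. The server follows the protocol and does not have $\mathsf{sk}$.

The attacker may alter the measurements of the compromised sensors and replace their packets by arbitrary strings. It is computationally unbounded. For the integrity claims it may know every pad, every packet, and $\mathsf{sk}$, but not the check keys.

**Assumption 1.** The attack is confined to an unknown fixed set $\mathcal A\subset[p]$ of $k$ sensors, where $1\le k<p$. Other sensors have $a_i\equiv0$. Their packets, and those of the input channels, arrive unchanged.

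**Assumption 2.** The plant stays observable when any $k$ rows of $C$ are deleted (Lee et al., 2018).

**Assumption 3.** Constants $M,\chi,\delta$ are known such that, whatever the attack, $\|x(0)\|\le\chi$ and, for all $t$, $\|u(t)\|,\|Cx(t)+\eta(t)\|\le M$ and $\|w(t)\|,\|\eta(t)\|\le\delta$.

Jang et al. (2025) treat $\delta=0$ with a bounded nominal input. Our objective is that the server detect attacks and hold an encrypted estimate of $x(t)$, while learning one bit per step beyond standard ciphertexts.

### 2.3 Leakage of a Disclosed Residue

The residue of Jang et al. (2025) consists of differences between state estimates, which suggests that the state cancels. Rounding the gains can destroy this cancellation.

**Example 4.** Take $n=1$, $C=[1;1;1]$, $k=1$, no noise, and the gain scale factor $10^{-j}$, $j\ge1$, in their construction. Without attacks, the three partial observers have a common integer state $\bar z_1(t)$ for $t\ge1$, which is the scaled estimate of $x(t)$. A two-sensor estimate uses the rounded weights $10^j/2$, and the three-sensor estimate uses $(10^j-1)/3$. Every entry of the disclosed residue is therefore

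$$10^j\bar z_1(t)-(10^j-1)\bar z_1(t)=\bar z_1(t).$$

Their security statement, which excepts the residue, remains true but gives no protection here.

A better choice of integer gains cannot remove such leakage in general. Consider a constant scalar state $x\in[-M,M]$, with no input or noise, and let $p\ge2$, $k=p-1$, and $C_i=2^{(i-1)/p}$. Under constant attacks, the reading $\bar y=\lceil y/\mathsf s\rfloor\in\mathbb Z^p$ is constant, where $\mathsf s>0$ is any step size. Any time-invariant finite-window integer filter modulo $q$, including their residue, then reduces to an additive function of $\bar y$.

**Proposition 5.** *For this plant, let $0<8\epsilon\le M$ and let $\mathcal H$ be a homomorphism from $\mathbb Z^p$ to an abelian group. Suppose that an alarm determined by $\mathcal H(\bar y)$ is off whenever there is no attack. Suppose also that some estimate determined by $\bar y$ is within $\epsilon$ of $x$ whenever the alarm is off. If $x$ is uniform on $[-M,M]$ and there is no attack, the mutual information between $x$ and $\mathcal H(\bar y)$ is at least*

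$$\Big(1-\frac1p\Big)\log_2\frac M\epsilon-\log_2(80p)\quad\text{bits}.$$

*Proof.* All admissible states with $|x|<\mathsf s/4$ give the reading $0$, so accuracy forces $\mathsf s\le4\epsilon$. Put $Q=\frac1{2p}(M/8\epsilon)^{1-1/p}$.

We first show that every nonzero $\zeta\in\ker\mathcal H$ has $D:=\|\zeta\|\ge Q$. If $\mathsf sD>M$, then $D>M/(4\epsilon)\ge Q$. Otherwise, let $j=\lfloor M/(\mathsf sD)\rfloor\ge M/(2\mathsf sD)$. The reading $j\zeta$ has the same image as $0$ and raises no alarm. For each $i$, it can arise from the state $x_i=\mathsf sj\zeta_i/C_i\in[-M,M]$ with sensor $i$ unattacked. Hence $|x_i-x_1|\le2\epsilon$, which gives

$$|\zeta_i-C_i\zeta_1|\le8\epsilon D/M.$$

We now use the norm argument of Perron (1921). The algebraic integer $\sum_i\zeta_i2^{(p-i)/p}$ is nonzero because $X^p-2$ is irreducible, and its modulus is at most $2pD$. Its other conjugates are $\sum_i\zeta_i(\omega2^{1/p})^{p-i}$, where $\omega^p=1$ and $\omega\ne1$. Such a sum vanishes when $\zeta_i$ is replaced by $C_i\zeta_1$, so its modulus is at most $2p\cdot8\epsilon D/M$. The product of all conjugates is a nonzero integer. Thus $1\le(2pD)^p(8\epsilon/M)^{p-1}$, that is, $D\ge Q$.

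The claim is trivial if $Q<2$, so let $Q\ge2$. Distinct attack-free readings with the same image come from states at least $\mathsf s(Q-1)/2\ge\mathsf sQ/4$ apart. At most $1+8M/(\mathsf sQ)$ readings therefore share an image, and each has probability at most $\mathsf s/(2M)$. Every image has probability at most $2\epsilon/M+4/Q\le5/Q$. As $\mathcal H(\bar y)$ is a function of $x$, the mutual information equals its entropy, which is at least $\log_2(Q/5)$. This implies the stated bound. ∎

For comparison, about $\log_2(M/\epsilon)$ bits specify $x$ to within $\epsilon$.

## 3. Attack Detection with $k+1$ Residues

Given a scale factor $\mathsf s_2>0$, let $b$ be the least integer with $2^{b-1}\ge M/\mathsf s_2+2$. The *reading* $\bar v_i(t)$ is $\lceil v_i(t)/\mathsf s_2\rfloor$ saturated to $[-2^{b-1},2^{b-1}-1]$. Unattacked channels never saturate. In two's complement,

$$\bar v_i(t)=\beta\,\xi_i(t),\qquad \beta=[1,2,\dots,2^{b-2},-2^{b-1}],\qquad \xi_i(t)\in\{0,1\}^b.$$

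Choose $L$ so that $F=A-LC$ is nilpotent, and let $\nu\le n$ be the least positive integer with $F^\nu=0$. Put $d=k+1$, and let $\bar y$ denote the sensor part of $\bar v$. For a matrix $\Pi\in\mathbb R^{d\times p}$, define

$$\hat x(t+1)=F\hat x(t)+[B,L]\,\mathsf s_2\bar v(t),\quad \hat x(0)=0,\qquad \hat r(t)=\Pi\big(\mathsf s_2\bar y(t)-C\hat x(t)\big). \tag{3}$$

The following lemma shows that one choice of $\Pi$ serves all attack supports. Let $E_{\mathcal A}\in\mathbb R^{p\times k}$ consist of the columns of $I$ indexed by $\mathcal A$.

**Lemma 6.** *Under Assumption 2, almost every $\Pi\in\mathbb R^{d\times p}$ has the following property. For each $\mathcal A\subset[p]$ of size $k$, there is $J_{\mathcal A}\in\mathbb R^{n\times d}$ such that $J_{\mathcal A}\Pi E_{\mathcal A}=LE_{\mathcal A}$ and $F_{\mathcal A}:=F+J_{\mathcal A}\Pi C$ is nilpotent.*

*Proof.* There are finitely many sets, so fix one and write $E=E_{\mathcal A}$. The matrix $D(z)=I-zC(I-zF)^{-1}L$ is polynomial in $z$.

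We claim that $D(z)E$ is injective for every $z\in\mathbb C$. Suppose $D(z)E\alpha=0$, and put $e=z(I-zF)^{-1}LE\alpha$. Then $Ce=E\alpha$, so $(I-zF)e=zLCe$ and $e=zAe$. A nonzero $e$ would be an eigenvector of $A$ that is invisible to the sensors outside $\mathcal A$, contrary to Assumption 2. Hence $e=0$ and $\alpha=0$.

Consider the variety of triples $(z,[\alpha],\Pi)\in\mathbb C\times\mathbb P^{k-1}\times\mathbb C^{d\times p}$ with $\Pi D(z)E\alpha=0$. By the claim, its fiber over each $(z,[\alpha])$ is a linear space of dimension $dp-d$. Its dimension is thus $k+dp-d=dp-1$. Its projection to $\mathbb C^{d\times p}$ lies in the zero set of a nonzero polynomial, whose real points have measure zero. For every other real $\Pi$, the matrix $\Pi D(z)E$ is injective for all $z$.

In particular, $\Pi E$ is injective. Let $Y$ be a real left inverse of it, and let $\psi$ be a real row vector with $\ker\psi=\operatorname{im}\Pi E$. For any $h\in\mathbb R^n$, the matrix $J=LEY+h\psi$ satisfies $J\Pi E=LE$, and

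$$F+J\Pi C=F'+h\,\psi\Pi C,\qquad F':=F+LEY\Pi C.$$

Suppose $F'e=\lambda e$ and $\psi\Pi Ce=0$ with $\lambda\ne0$. Then $\Pi Ce=\Pi E\alpha$ for $\alpha=Y\Pi Ce$, and $e=z(I-zF)^{-1}LE\alpha$ for $z=1/\lambda$. It follows that $\Pi D(z)E\alpha=0$, so $\alpha=0$ and $e=0$. All unobservable modes of $(F',\psi\Pi C)$ are therefore zero, and pole placement provides $h$ making $F+J\Pi C$ nilpotent. ∎

Fix such a $\Pi$, and define constants that do not depend on the scale factors:

$$c_0=1+\|B\|+\|L\|,\qquad \kappa_0=\|\Pi\|\Big(1+c_0\|C\|\sum_{j<\nu}\|F^j\|\Big),$$

$$\kappa=\max_{|\mathcal A|=k}\big(c_0+\|J_{\mathcal A}\Pi\|+3\kappa_0\|J_{\mathcal A}\|\big)\sum_{j<n}\|F_{\mathcal A}^j\|.$$

Both sums start at $j=0$. The threshold is $\vartheta(t)=\kappa_0(\delta+\mathsf s_2+\chi\mathbf 1_{\{t<\nu\}})$.

We next pass to integers. With $G_\tau=F^{\tau-1}[B,L]$, $H_0=[\mathbf 0,\Pi]$, and $H_\tau=-\Pi CG_\tau$ for $\tau\in[\nu]$, equation (3) reads

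$$\hat x(t)=\mathsf s_2\sum_{\tau=1}^\nu G_\tau\bar v(t-\tau),\qquad \hat r(t)=\mathsf s_2\sum_{\tau=0}^\nu H_\tau\bar v(t-\tau).$$

The estimate is quantized in the usual way, with a scale factor $\mathsf s_1>0$:

$$\bar G_\tau=\lceil G_\tau/\mathsf s_1\rfloor,\qquad \bar x(t)=\sum_{\tau=1}^\nu\bar G_\tau\bar v(t-\tau). \tag{4}$$

For the residue, we round the weight of each *digit* separately. Let $K=(\nu+1)(m+p)b$ be the number of digits in the window, and set

$$W_{i,\tau}(t)=\Big\lceil\frac{K\mathsf s_2}{2\vartheta(t)}H_\tau^{(i)}\beta\Big\rfloor\in\mathbb Z^{d\times b},\qquad \bar r(t)=\sum_{i=1}^{m+p}\sum_{\tau=0}^\nu W_{i,\tau}(t)\,\xi_i(t-\tau). \tag{5}$$

The *flag* is $\theta(t)=\mathbf 1_{\{\|\bar r(t)\|>K\}}$. Each entry of $\bar r$ thus has only $2K+1$ accepted values, a number logarithmic in the precision.

**Theorem 7.** *Let Assumptions 1–3 hold and let $\Pi$ be as in Lemma 6. Given $\epsilon>0$, choose*

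$$\mathsf s_2\le\frac{\epsilon}{2\kappa},\qquad \mathsf s_1\le\frac{\epsilon}{\mathsf s_2\,\nu(m+p)2^{b-1}}. \tag{6}$$

1. *If $a\equiv0$, then $\theta\equiv0$.*
2. *Let the digits of the sensors in $\mathcal A$ be arbitrary. If $\theta(\tau)=0$ for all $\max\{0,t-n\}\le\tau<t$, then*

$$\|x(t)-\mathsf s_1\mathsf s_2\bar x(t)\|\le\kappa\big(\delta+\chi\mathbf 1_{\{t<n+\nu\}}\big)+\epsilon. \tag{7}$$

*Proof.* Each digit contributes a rounding error of at most $1/2$ to each entry of (5). Therefore

$$\Big\|\bar r(t)-\frac K{2\vartheta(t)}\hat r(t)\Big\|\le\frac K2. \tag{8}$$

Put $\bar\delta=\delta+\mathsf s_2$. We can write $\mathsf s_2\bar v=[u+\eta_u;\ Cx+\eta_y+E_{\mathcal A}\alpha]$ with $\|\eta_u\|,\|\eta_y\|\le\bar\delta$, where $\alpha$ is arbitrary and is zero without attacks. The error $e=x-\hat x$ obeys

$$e(t+1)=Fe(t)+\tilde w(t)-LE_{\mathcal A}\alpha(t),\qquad \hat r(t)=\Pi\big(Ce(t)+\eta_y(t)+E_{\mathcal A}\alpha(t)\big), \tag{9}$$

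where $\tilde w=w-B\eta_u-L\eta_y$ satisfies $\|\tilde w\|\le c_0\bar\delta$.

If $\alpha\equiv0$, then $\|e(t)\|\le(c_0\bar\delta+\chi\mathbf 1_{\{t<\nu\}})\sum_{j<\nu}\|F^j\|$. Hence $\|\hat r(t)\|\le\vartheta(t)$, and (8) gives $\|\bar r(t)\|\le K$. This proves the first claim.

For the second, use $LE_{\mathcal A}=J_{\mathcal A}\Pi E_{\mathcal A}$ to eliminate $\alpha$ from (9):

$$e(t+1)=F_{\mathcal A}e(t)+\tilde w(t)+J_{\mathcal A}\Pi\eta_y(t)-J_{\mathcal A}\hat r(t).$$

By (8), $\theta(\tau)=0$ implies $\|\hat r(\tau)\|\le3\vartheta(\tau)$. For $\tau\ge t-n$, we have $\vartheta(\tau)\le\kappa_0(\bar\delta+\chi\mathbf 1_{\{t<n+\nu\}})$. Since $F_{\mathcal A}^n=0$, unrolling the recursion yields

$$\|e(t)\|\le\kappa\big(\bar\delta+\chi\mathbf 1_{\{t<n+\nu\}}\big).$$

Finally, $\|\hat x(t)-\mathsf s_1\mathsf s_2\bar x(t)\|\le\mathsf s_1\mathsf s_2\nu(m+p)2^{b-2}\le\epsilon/2$ and $\kappa\mathsf s_2\le\epsilon/2$. Together these give (7). ∎

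**Remark 8.** If $A$ has an eigenpair $(\lambda,x_0)$ with $\lambda\ne0$, the dimension $k+1$ is within one of the minimum for linear time-invariant finite-window filters that are exact on undisturbed trajectories. Indeed, let $R$ and $V$ be the transfer matrices from $y$ to such a residue and estimate, evaluated at $\lambda$. Exactness gives $RCx_0=0$ and $VCx_0=x_0$. If $R$ has fewer than $k$ rows, its kernel is spanned by vectors with at most $k$ nonzero entries, and one of them, $a_0$, has $Va_0\ne0$. Once the window is filled, the attacks $\operatorname{Re}(c\lambda^ta_0)$, $c\in\mathbb C$, leave the residue unchanged and can move the estimate arbitrarily far.

## 4. Encrypted Attack Detection

This section first encodes the test $\|\bar r(t)\|\le K$ so that only its outcome is visible. The encoding is then distributed over the channels and tied to their ciphertexts. Arithmetic on encodings and packets is over $\mathbb Z_q$.

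### 4.1 Affine Encoding of the Threshold Test

Let $g(X)=\prod_{j=-K}^K(X-j)$. Draw the following independently and uniformly:

- an invertible matrix $\Gamma\in\mathbb Z_q^{d\times d}$ and an offset $o\in\mathbb Z_q^d$;
- vectors $\mu_1,\dots,\mu_d\in\mathbb Z_q^d$ subject to $\sum_j\mu_j=0$;
- polynomials $R_1,\dots,R_d$ of degree at most $2K$ with coefficients in $\mathbb Z_q^d$.

The encoding $\mathcal E(r)$ of $r\in\mathbb Z^d$ lists $\rho=r+o$ and the coefficients of

$$U_j(X)=\Gamma^{(j)}g(X-o_j)+\mu_j+(X-\rho_j)R_j(X),\qquad j\in[d]. \tag{10}$$

Its length is $\ell=d+d^2(2K+2)$. The input enters only through $\rho$, and does so affinely. Hence $\mathcal E(r)=Pr+c$ for a random pair $(P,c)$ independent of $r$. For any string $(\rho,U_1,\dots,U_d)\in\mathbb Z_q^\ell$, define the decoder

$$\sigma(\rho,U_1,\dots,U_d)=\sum_jU_j(\rho_j)\in\mathbb Z_q^d.$$

**Lemma 9.** *Let $r\in\mathbb Z^d$ with $\|r\|<q-K$.*

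1. *For every outcome of the random choices, $\sigma(\mathcal E(r))=0$ if and only if $\|r\|\le K$.*
2. *If $r$ is independent of these choices, then $\mathcal E(r)$ is uniform on $\{\sigma=0\}$ when $\|r\|\le K$, and uniform on $\{\sigma\ne0\}$ otherwise.*

*Proof.* By (10), $U_j(\rho_j)=\Gamma^{(j)}g(r_j)+\mu_j$, so

$$\sigma(\mathcal E(r))=\Gamma\,[g(r_1);\dots;g(r_d)].$$

As $q$ is prime and $|r_j|+K<q$, we have $g(r_j)=0$ in $\mathbb Z_q$ exactly when $|r_j|\le K$. Invertibility of $\Gamma$ proves the first claim.

For the second, fix $r$. The vector $\rho$ is uniform and independent of $\Gamma$, the $\mu_j$, and the $R_j$. Given $\rho$, the value of $\sigma$ is zero if $\|r\|\le K$, and is a uniform nonzero vector otherwise. Given also $\Gamma$, the values $U_j(\rho_j)$ are uniform subject to having sum $\sigma$. Finally, $R_j\mapsto(X-\rho_j)R_j$ is a bijection onto the polynomials of degree at most $2K+1$ that vanish at $\rho_j$. Given all the preceding variables, the $U_j$ are thus independent and uniform subject to their values at $\rho_j$. At each stage the number of possibilities is constant, so the resulting distribution is uniform on the stated set. ∎

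Both distributions are easy to sample: draw a uniform string and adjust the constant coefficient of $U_1$ to obtain the desired $\sigma$.

### 4.2 Proposed Encryption Scheme and Encrypted Observer

Let $\bar g=1+\sum_\tau\|\bar G_\tau\|$. Choose an integer $\mathsf L$ and the prime $q$ such that

$$\mathsf L>2\bar g\Delta,\qquad q>\max\Big\{\mathsf L(2^b\bar g+1),\ K+\max_t\sum_{i,\tau}\|W_{i,\tau}(t)\|\Big\}. \tag{11}$$

The maximum over $t$ exists because $\vartheta$ takes at most two values. By (11), Lemma 9 applies to $\bar r(t)$ for all binary digits.

*Shares.* For each $t$, the generator draws a fresh encoding $\mathcal E_t(r)=P(t)r+c(t)$. It splits $c(t)$ into uniform summands $c_{i,\tau}(t)$, indexed by $i\in[m+p]$ and $0\le\tau\le\min\{t,\nu\}$. Channel $i$ sends, at time $t-\tau$, the share

$$s_{i,\tau}(t)=P(t)W_{i,\tau}(t)\,\xi_i(t-\tau)+c_{i,\tau}(t).$$

By (5),

$$\sum_{i,\tau}s_{i,\tau}(t)=\mathcal E_t(\bar r(t)). \tag{12}$$

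*Packets.* The generator also draws a fresh encryption of zero and a uniform $\pi_i(t)\in\{0,1\}^b$. The body of the packet of channel $i$ at time $t$ is

$$\mathbf b_i(t)=\Big(\mathsf{Enc}(\mathsf L\bar v_i(t)),\ \ \xi_i(t)\oplus\pi_i(t),\ \ s_{i,0}(t),\ s_{i,1}(t+1),\dots,s_{i,\nu}(t+\nu)\Big). \tag{13}$$

An entry of the second block equals $\pi+(1-2\pi)\xi$. The whole body is therefore affine in the current digits: $\mathbf b_i(t)=S\xi_i(t)+\mathbf b^0$, where $S$ and $\mathbf b^0$ depend on $(i,t)$.

The check key for this packet is a fresh uniform row vector $\phi$ together with a uniform scalar $\phi_0$. The pad is

$$\big(S,\ \mathbf b^0,\ \phi S,\ \phi\mathbf b^0+\phi_0\big).$$

From it, the channel computes the body and appends the checksum $\phi\mathbf b_i(t)+\phi_0$.

*Server.* A packet is accepted if its checksum is correct and its second block is binary. A missing packet, or one of the wrong length, is rejected and treated as zero. Let $\mathbf v(t)$ stack the received ciphertexts. The server runs the single encrypted observer

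$$\mathbf z(t+1)=\bar F\,\mathbf z(t)+[\bar G_1;\dots;\bar G_\nu]\,\mathbf v(t),\qquad \mathbf z(0)=\mathbf 0, \tag{14}$$

where $\bar F$ shifts blocks of $n$ rows upward. The top block is $\mathbf x(t)=\sum_\tau\bar G_\tau\mathbf v(t-\tau)$, from which the key holder can compute

$$\tilde x(t)=\mathsf s_1\mathsf s_2\big\lceil\mathsf{Dec}(\mathbf x(t))/\mathsf L\big\rfloor.$$

The server sets $\hat\theta(t)=1$ if a packet of time $t$ is rejected or if $\sigma(\sum_{i,\tau}s_{i,\tau}(t))\ne0$. Otherwise it sets $\hat\theta(t)=0$. The *alarm is off at $t$* if $\hat\theta(\tau)=0$ for all $\max\{0,t-n-\nu\}\le\tau<t$.

To state secrecy, let the server's *view* consist of the check keys and the packets that the channels form from their possibly attacked readings. Replacement packets made without pads are computed from this view and the attacker's own data, so they need no separate treatment.

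We say that the view is *perfectly simulated* from certain data if an efficient algorithm, given these data step by step and the design parameters, produces a view with exactly the real joint distribution with the readings. The readings at time $t$ may depend on the view before time $t$.

**Theorem 10.** *Let Assumptions 1–3 hold in the model of Section 2.2. Let $\Pi$ be as in Lemma 6, let $\epsilon>0$, and let the parameters satisfy (6) and (11).*

1. *If no packet is replaced, then $\hat\theta\equiv\theta$. In particular, no flag is raised in the absence of attacks.*
2. *For each $t$ and every attacker, the probability that the alarm is off at $t$ while*

$$\|x(t)-\tilde x(t)\|>\kappa\big(\delta+\chi\mathbf 1_{\{t<n+\nu\}}\big)+\epsilon$$

*is at most $k(n+\nu)/q$. It is zero if only measurements are attacked.*

3. *The view of a server that holds no pads is perfectly simulated from the standard ciphertexts $\mathsf{Enc}(\mathsf L\bar v(t))$ and the bits $\theta(t)$.*
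4. *Suppose that the server also obtains the pads of a set $\mathcal C$ of sensors. Its view and these pads are perfectly simulated from the standard ciphertexts of the other channels, encryptions of zero, the readings of $\mathcal C$, and $\bar r(t)$.*

*Proof.* (1) Correctly formed packets are accepted. By (12) and Lemma 9, $\hat\theta=\theta$. The remaining assertion is the first part of Theorem 7.

(2) Call a body *valid* if it equals $S\xi+\mathbf b^0$ for some $\xi\in\{0,1\}^b$. We bound the probability that an invalid body $\mathbf b'$ is accepted.

Suppose first that $\mathbf b'=S\xi+\mathbf b^0$ for some $\xi\in\mathbb Z_q^b$. Each entry of its second block is $\xi_j$ or $1-\xi_j$. Acceptance then forces $\xi$ to be binary, so the body is valid.

Suppose instead that $\mathbf b'-\mathbf b^0\notin\operatorname{im}S$. The required checksum is

$$\phi(\mathbf b'-\mathbf b^0)+(\phi\mathbf b^0+\phi_0).$$

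The key is fresh, and the attacker's information depends on it only through $\phi S$ and $\phi\mathbf b^0+\phi_0$. Since $\phi_0$ is uniform, $\phi$ is conditionally uniform subject to the value of $\phi S$. Hence $\phi(\mathbf b'-\mathbf b^0)$ is uniform, and the packet is accepted with probability at most $1/q$.

At most $k(n+\nu)$ packets sent in $[t-n-\nu,t-1]$ can be replaced. Outside an event of probability at most $k(n+\nu)/q$, an alarm that is off therefore implies that all bodies in this interval are valid. That exceptional event is empty if no packet is replaced.

The valid bodies define digits for the sensors in $\mathcal A$ on the interval. Extend these digits arbitrarily to earlier nonnegative times. For $\max\{0,t-n\}\le\tau<t$, every share in (12) for time $\tau$ was sent within the interval. The first part of Lemma 9 gives $\theta(\tau)=\hat\theta(\tau)=0$. This step is deterministic, so it holds even if the attacker knows the encoding. Theorem 7 now gives (7).

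The ciphertexts entering $\mathbf x(t)$ were also sent within the interval. By (1),

$$\mathsf{Dec}(\mathbf x(t))=\mathsf L\bar x(t)+\mathsf e\bmod q,\qquad \|\mathsf e\|\le\bar g\Delta<\mathsf L/2.$$

Since $\|\bar x(t)\|\le2^{b-1}\bar g$, condition (11) gives $\|\mathsf L\bar x(t)+\mathsf e\|<q/2$. There is no wrap-around, and $\tilde x(t)=\mathsf s_1\mathsf s_2\bar x(t)$.

(3) and (4). Take $\mathcal C=\emptyset$ for (3). Channel 1 is an input channel, so it is not in $\mathcal C$. The masks $c_{i,\tau}(t)$ with $(i,\tau)\ne(1,0)$ are uniform, mutually independent, and independent of $\mathcal E_t$. The remaining share is determined by

$$s_{1,0}(t)=\mathcal E_t(\bar r(t))-\sum_{(i,\tau)\ne(1,0)}s_{i,\tau}(t). \tag{15}$$

Consider $i\notin\mathcal C$ and $(i,\tau)\ne(1,0)$. The mask $c_{i,\tau}(t)$ is independent of the view and the readings up to the moment when $s_{i,\tau}(t)$ is sent. By (15), it affects the later view only through that share. We may therefore draw all these shares uniformly and define $s_{1,0}(t)$ by (15), without changing the joint distribution. For the same reason, $\xi_i(t)\oplus\pi_i(t)$ may be drawn uniformly for $i\notin\mathcal C$.

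The simulator does so. It also draws the check keys, inserts the supplied ciphertexts, and computes checksums from the bodies. It remains to produce the right side of (15).

If $\mathcal C=\emptyset$, then $\mathcal E_t$ is now used only once, at time $t$, after $\bar r(t)$ has been fixed. By the second part of Lemma 9, its output can be sampled from $\theta(t)$ alone. This proves (3).

For general $\mathcal C$, the simulator draws $\mathcal E_t$ and the masks of $\mathcal C$ itself. It builds the exposed pads from these, the check keys, and the supplied encryptions of zero. It then computes the packets of $\mathcal C$ from their readings and evaluates (15) using $\bar r(t)$. This proves (4). ∎

Without attacks, $\theta\equiv0$. By the third claim, the scheme then reveals nothing beyond standard LWE ciphertexts, including for the plants of Section 2.3.

The fourth claim covers collusion between the server and compromised sensors. Such a coalition can form the packets of $\mathcal C$ itself, so we may evaluate $\bar r$ at the unattacked readings of $\mathcal C$. If no other sensor is attacked, then $\|\bar r(t)\|\le K$. Beyond its own readings and standard ciphertexts, the coalition thus obtains at most

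$$(k+1)\log_2(2K+1)$$

bits per step. For a fixed plant and $\mathsf s_2=\epsilon/(2\kappa)$, this is $O(\log\log(1/\epsilon))$ as $\epsilon\to0$.

The second claim also goes beyond the additive attack model. In the scheme of Jang et al. (2025), changing the last column of a ciphertext alters its decryption and leaves the disclosed residue unchanged. Here the checksum ties the ciphertext and the shares to the same digits.

### 4.3 Hiding the Parameters

The server needs the model only for the gains in (14), and these can be moved into the pads. Remove the ciphertext from (13). For each $t$, the generator draws an $n$-dimensional encryption of zero $[c'(t),\Omega(t)]$ and splits $c'(t)$ into uniform summands $c'_{i,\tau}(t)$. With $\bar G_{\nu+1}=\mathbf 0$, extend each share $s_{i,\tau}(t)$ by

$$\mathsf L\,\bar G_{\tau+1}^{(i)}\beta\,\xi_i(t-\tau)+c'_{i,\tau}(t).$$

Channel 1 includes $\Omega(t)$ in its packet at time $t$. The server forms $\mathbf x(t+1)$ from the sum of these extensions and $\Omega(t)$, and sets $\mathbf x(0)=\mathbf 0$.

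**Corollary 11.** *Under the hypotheses of Theorem 10, its first two claims hold for this variant. The view of a server that holds no pads is perfectly simulated from $\theta(t)$ and $\mathsf{Enc}(\mathsf L\bar x(t+1))$, with no design parameters other than the sizes $(n,m,p,k,\nu,b,N,q)$.*

*Proof.* The extensions sum to $\mathsf L\bar x(t+1)+c'(t)$. Hence $\mathbf x(t+1)$ is a standard ciphertext of $\mathsf L\bar x(t+1)$, with error at most $\Delta<\mathsf L/2$. Bodies remain affine in the digits, and $\mathbf x(t)$ uses only packets sent in $[t-\nu-1,t-1]$. The proofs of the first two claims thus apply unchanged.

For the simulation, draw the extended shares other than $s_{1,0}(t)$ uniformly, as before. Complete their sum using a sample from Lemma 9 and the first column of the supplied ciphertext. The remaining columns give $\Omega(t)$. These steps use only the listed sizes. ∎

## 5. Size Comparison

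A packet in Theorem 10 contains

$$N+b+2+(\nu+1)\big(d+d^2(2K+2)\big)=N+O\big(k^2\nu^2(m+p)b\big)$$

elements of $\mathbb Z_q$. A pad is $b+1$ times as long. In addition to (14), the server performs a number of field operations linear in the total packet length.

The table evaluates the packet length for $n=6$, $m=1$, $N=2^{12}$, and an illustrative word length $b=24$. Its first row has the dimensions of the example of Jang et al. (2025). The entries are counts from the formulas, not simulation results.

| $(p,k)$ | Jang et al. (2025) | Proposed, $\nu=2$ | Proposed, $\nu=6$ |
|---|---|---|---|
| $(5,2)$ | 245,880 | 27,513 | 131,277 |
| $(20,5)$ | 381,212,352 | 330,948 | 1,782,780 |

The improvement has costs. Pads and check keys must be supplied for as long as the system runs, and packets can be longer than in the earlier scheme when $\binom pk$ is small. Certification uses $n+\nu$ flags. The initial transient lasts $n+\nu$ steps, compared with at most $n$ there, and we start the observer from zero. The constant $\kappa$ depends on $\Pi$ and may exceed the constant of the earlier bound. Its definition ranges over all attack supports, but it is used only offline to select $\mathsf s_2$, and any upper bound suffices.

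## 6. Conclusion

We have shown that a disclosed residue can reveal the state, and have constructed an encrypted observer that discloses only the outcome of the residue test. Under redundant observability, bounded signals, and trusted single-use pads, one observer and packets of polynomial length suffice. The estimate stays certified when up to $k$ sensors send arbitrary packets, except with probability at most $2kn/q$ per step, and the parameters can be hidden as well. It remains open whether short reusable keys can replace the pads while preserving the guarantees against sensor takeover and collusion.
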